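# On discounted robust stochastic games: an equilibrium program with a constant tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite n-person discounted stochastic games whose costs and transition probabilities lie jointly in one polytope per state. We give a nonlinear program whose least objective value at a stationary strategy equals the largest gain from a deviation. Our main result is a gap version of this characterization. From a game with rational data and an accuracy ε, we build an auxiliary two-person game with costs in [0,1], in time polynomial in the data and log(1/ε). Every feasible point of its program with objective value at most δ yields an ε-equilibrium of the original game, and its global minimizers recover every equilibrium to within ε. With four states and uncertain transitions, δ can be any constant below the trivial bound 1. With one state and uncertain costs only, δ is a small absolute constant. Reaching either tolerance is PPAD-complete.

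**Keywords:** Stochastic games; Robust optimization; Approximate equilibria; PPAD

## 1. Introduction

In a robust stochastic game, several players jointly steer a Markov process whose data are known only to lie in given sets. Each player judges a strategy by its worst-case discounted cost. Kardeş [18] treats known transitions and polytopic sets of costs. His main theorem identifies the stationary equilibria with the global minimizers, of value 0, of a nonconvex program. Its corollary converts an objective value δ into a δ/(1−β)-equilibrium, where β is the discount factor. Thus an accurate equilibrium calls for an even more accurate objective value.

In this paper we first extend the characterization to joint uncertainty in costs and transitions, with an objective that measures the equilibrium error exactly (Theorem 1). This step uses standard duality.

Our main result (Theorem 2) removes the need for a small objective value. The program of any such game with rational data can be replaced by that of a normalized two-person game of polynomial size, for which a *constant* objective value suffices. The constant does not depend on the desired accuracy, the discount factor, or the numbers of players, states and actions. Every equilibrium is still recovered to the desired accuracy. There are two versions.

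- If the auxiliary game may have four states and uncertain transitions, every tolerance below 1 works. Every strategy attains the value 1, so this cannot be improved unless PPAD is solvable in polynomial time.
- If the auxiliary game must have one state and belong to the class of [18], an absolute tolerance δ₀>0 works. We obtain δ₀ by compactness and do not estimate it.

The result does not make equilibria easier to compute. It shows that reaching a constant objective value already carries the full difficulty of the problem.

The rest of this section reviews earlier work and the complexity results we use. Section 2 fixes the model, Section 3 contains the results and proofs, and Section 4 discusses an inspection problem.

### 1.1. Related literature

[1] introduces robust one-shot games. [19] proves existence for discounted robust stochastic games and characterizes equilibria under transition uncertainty, and [5] computes such equilibria by path following. Programs that bound values from above and below go back to the complete information case [13].

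With complete information, approximating a stationary equilibrium is in PPAD [10]. [7,16] prove hardness for a small constant error, using a growing number of states. For bimatrix games, inverse-polynomial error is PPAD-hard [6], but any constant error is attainable in quasi-polynomial time [21]. [23] shows that payoff uncertainty makes even nominally zero-sum games PPAD-hard. In comparison, we obtain hardness for every error below 1 with four states, and for a constant error with one state.

A recent preprint [24] gives a proof of the PCP conjecture for PPAD posed in [3]. Its bounded fan-out form, together with the argument of our Lemma 7, offers another route to the hardness half of the one-state result. Our proof is independent of [24] and also recovers all equilibria. The sharp four-state result uses a different construction.

The one-state proof borrows several ideas. Embedding a path in a fixed point problem is due to [15]. Making the path local and encoding its vertices by an error-correcting code is due to [26], with reversible computation as in [4]. The code is that of [2]. Locally consistent distributions on codewords appear in linear programming decoding [12] and in no-signaling proofs [17]. Letting one player imitate the other follows [22].

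### 1.2. The class PPAD

A search problem is in PPAD [25] if each instance can be converted in polynomial time into the following data. There is a directed graph on bit strings with in-degrees and out-degrees at most one. A circuit computes the successor and predecessor of a vertex and reports whether they exist. One vertex with a successor and no predecessor is given. Every other vertex of total degree one yields a solution in polynomial time.

Besides polynomial-time linear and convex quadratic programming [20], we use two results.

**Fact 1** ([11, Proposition 2.2]). Consider self-maps Ψ of rational boxes that are computable in polynomial time and have Lipschitz constants at most $2^{\rm poly}$. Finding $\zeta$ with $\|\Psi(\zeta)-\zeta\|\le\rho$, for $\rho>0$ given in binary, is in PPAD.

**Fact 2** ([9]). The following problem, Pure-Circuit, is PPAD-complete. Each node is the output of exactly one gate, and cycles are allowed. One must assign values in $\{0,1,\bot\}$ so that:

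- a NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1;
- a PURIFY gate has at least one of its two outputs in $\{0,1\}$, and both outputs equal its input if that input is in $\{0,1\}$.

## 2. Notation summary and problem setup

A game Γ has $I$ players, $S$ states, $J$ actions per player, and a discount factor $\beta\in[0,1)$. State $s$ has a nonempty polytope $U_s=\{t: A_st\ge b_s\}$. For each action tuple $a$, the costs $C^i_{sa}(t)$ and transition probabilities $P_{sak}(t)$ are linear functions of $t\in U_s$. Constants are obtained by fixing a coordinate of $t$ at 1. We normalize all costs to lie in $[0,1]$.

The game is in *payoff-only form* if its transitions are known and each polytope is given directly by inequalities on the cost vector. This is the class of [18].

A stationary strategy $x$ lists points $x^i_s$ of the probability simplex Δ. Let $\pi^a_s(x)=\prod_i x^i_{sa^i}$. For $\omega\in\mathbb R^S$, define the matrix $Y^i_s(x^{-i},\omega)$ by

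$$t^TY^i_s(x^{-i},\omega)\,x^i_s=\sum_a\pi^a_s(x)\Big[(1-\beta)C^i_{sa}(t)+\beta\sum_kP_{sak}(t)\omega_k\Big].$$

Given $x$ and $i$, put

$$(T\omega)_s=\max_{t\in U_s}t^TY^i_s(x^{-i},\omega)x^i_s,\qquad (B\omega)_s=\min_{u\in\Delta}\max_{t\in U_s}t^TY^i_s(x^{-i},\omega)u.$$

Both maps are monotone β-contractions. Their fixed points $V^i$ and $W^i$ lie in $[0,1]^S$. They are the robust value of $x$ and the robust value of a best response. Because of the normalization, they are $1-\beta$ times the values used in [18]. Let

$$\operatorname{reg}(x)=\max_{i,s}\,(V^i_s-W^i_s)\in[0,1].$$

**Definition.** A stationary strategy $x$ is an *ε-equilibrium* if $\operatorname{reg}(x)\le\varepsilon$. It is a (robust Markov perfect) *equilibrium* if $\operatorname{reg}(x)=0$.

Since $V^i=W^i$ exactly when $TW^i=BW^i$, this is the equilibrium notion of [18,19]. In computational statements the data are rational, and "polynomial" refers to the binary lengths of Γ, ε and δ.

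## 3. Characterization of equilibria

### 3.1. The program

Let $P(\Gamma)$ be the following program in the variables $(x,v,w,m,t,\delta)$, with constraints for all $i$ and $s$:

$$
\begin{aligned}
\min\ &\delta\quad\text{subject to}\quad v^i_s-w^i_s\le\delta,\quad x^i_s\in\Delta,\\
&v^i_s\ge b_s^Tm^i_s,\quad A_s^Tm^i_s=Y^i_s(x^{-i},v^i)x^i_s,\quad m^i_s\le0, &&(1)\\
&w^i_s\mathbf 1\le Y^i_s(x^{-i},w^i)^Tt^i_s,\quad A_st^i_s\ge b_s. &&(2)
\end{aligned}
$$

**Theorem 1.** *The least objective value of $P(\Gamma)$ over feasible points with strategy part $x$ is $\operatorname{reg}(x)$. In particular, $x$ is an equilibrium if and only if it is the strategy part of a global minimizer of value 0.*

**Proof.** By linear programming duality, multipliers satisfying (1) exist exactly when $v^i\ge Tv^i$. By the minimax theorem, vectors satisfying (2) exist exactly when $w^i\le Bw^i$. Iterating these inequalities gives $v^i\ge V^i$ and $w^i\le W^i$. The choice $v^i=V^i$, $w^i=W^i$ is feasible. □

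*Remark.* The vectors $t_s,m_s$ in the program of [18] must also be indexed by the player, since otherwise the equality constraints of different players conflict. That program then imposes (1) and (2) with $v=w$. Hence all its feasible points are exact equilibria with objective value 0, and the hypothesis δ>0 of its corollary is never met. Separating $v$ from $w$ repairs this.

### 3.2. Finite witnesses

**Lemma 1.** *From Γ and ε>0 one can construct in polynomial time a Boolean circuit, whose accepted inputs we call witnesses, and a polynomial-time map from witnesses to ε-equilibria of Γ. Every equilibrium is within ε, in the maximum norm, of the image of a witness. Finding a witness is in PPAD.*

**Proof.** Let $\mathcal D$ be the polytope of all $(x,t,\omega)$ with $x^i_s\in\Delta$, $t^i_s\in U_s$ and $\omega^i_s\in[0,1]$. Write $Y=Y^i_s(x^{-i},\omega^i)$, and let Π denote Euclidean projection. Define $\Psi:\mathcal D\to\mathcal D$ by

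$$x^i_s\mapsto\Pi_\Delta(x^i_s-Y^Tt^i_s),\qquad t^i_s\mapsto\Pi_{U_s}(t^i_s+Yx^i_s),\qquad \omega^i_s\mapsto (t^i_s)^TYx^i_s.$$

This map is computable in polynomial time and is $2^{\rm poly}$-Lipschitz.

Suppose Ψ moves a point by at most ρ. The variational inequality for projections shows that $x^i_s$ and $t^i_s$ are $M\rho$-optimal against each other in the bilinear game $t^TYu$, for some $M=2^{\rm poly}$. So $T\omega^i$ and $B\omega^i$ are both within $(M+1)\rho$ of $\omega^i$. By contraction, $\operatorname{reg}(x)\le2(M+1)\rho/(1-\beta)$. Choose ρ so that this is at most ε.

Conversely, an equilibrium extends to a fixed point: take $\omega^i=W^i$, and let $t^i_s$ complete $x^i_s$ to a saddle point.

Enclose $\mathcal D$ in a box carrying a grid of mesh $2^{-\rm poly}$. A witness is a grid point ζ with $\|\Psi(\Pi_{\mathcal D}\zeta)-\zeta\|_2\le\rho$, and its image is the strategy part of $\Pi_{\mathcal D}\zeta$. Projection is nonexpansive, so Ψ moves $\Pi_{\mathcal D}\zeta$ by at most ρ. For a fine enough mesh, rounding any point with residual at most $\rho/2$ gives a witness within Euclidean distance ε. Applying this to exact fixed points, and to the output of Fact 1 for $\Psi\circ\Pi_{\mathcal D}$, proves the last two claims. □

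We say that a game Γ′ *encodes the witnesses with tolerance δ* if there is a decoding rule, polynomial-time on rational inputs, with two properties. Every δ-equilibrium of Γ′ decodes to a witness, and every witness is decoded from some equilibrium of Γ′.

Write $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$. Auxiliary symbols in the next two subsections are local to each.

### 3.3. Four states and any tolerance below one

We store numbers in the logarithms of ratios of action probabilities. The worst-case transition law then checks all the ratios at once.

**Lemma 2.** *For every rational $\delta\in(0,1)$ one can construct in polynomial time a two-person, four-state game that encodes the witnesses with tolerance δ. Its costs are known and lie in $\{0,1\}$. Its horizon $1/(1-\beta)$ is polynomial in its number of actions and $1/(1-\delta)$.*

**Proof.** *Step 1: a system of gates.* By Fact 2, take a Pure-Circuit instance whose solutions yield witnesses. For $\alpha\in[0,1]^{\rm nodes}$, define $G(\alpha)$ as follows.

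- The output of a NOR gate with inputs $u,v$ receives $1-\operatorname{clip}(4\max\{\alpha_u,\alpha_v\}-2)$.
- The outputs of a PURIFY gate with input $u$ receive $\operatorname{clip}(4\alpha_u-1)$ and $\operatorname{clip}(4\alpha_u-2)$.

Read values at most 1/4 as 0, values at least 3/4 as 1, and the others as ⊥. If $\|\alpha-G(\alpha)\|_\infty\le1/4$, this reading solves the instance.

Take also a formula in conjunctive normal form (CNF) whose satisfying assignments are the witnesses, extended by the wire values of the accepting circuit. For real values $\chi_l\in[0,1]$ of its variables, let $h(\chi)$ be the minimum over clauses of the largest literal value. Consider the equations

$$\alpha=\operatorname{clip}\big(G(\alpha)-\operatorname{clip}(2h(\chi)-1)\mathbf 1\big),\qquad \chi=\chi.\tag{3}$$

Any solution with error at most 1/4 yields a witness. Indeed, if $h(\chi)>1/2$ we round χ, and otherwise we read α. Every satisfying Boolean χ, together with $\alpha=0$, solves (3) exactly.

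Introduce variables for the intermediate results. Then (3) becomes a system $\zeta_j=g_j(\zeta)$, $1\le j<J$, where $\zeta_0=0$ and

$$g_j(\zeta)=\operatorname{clip}\Big(c_j+\max_{k\in M_j}\zeta_k-\zeta_{l_j}\Big),\qquad c_j\in\{0,1\}.\tag{4}$$

Such gates give maxima, clipped differences, $\bar u=1-u$, $\operatorname{clip}(2u-1)=\operatorname{clip}(u-\bar u)$ and $\operatorname{clip}(2u)=\operatorname{clip}(1+u-\bar u)$. These operations compute (3) in constant depth.

Each gate is 2-Lipschitz in the maximum norm. Hence there is an absolute $e_0>0$ such that every assignment in $[0,1]$ satisfying all gates within $e_0$ yields a witness. Every witness comes from an exact Boolean solution.

*Step 2: the game.* Put

$$\theta=\tfrac{1-\delta}2,\quad \Lambda=J+2,\quad K=\Lambda/\theta,\quad H=2K/\theta,\quad R=\lceil\Lambda H\rceil^{\lceil4/e_0\rceil},$$

$$\mu=\frac1{JRH^2},\quad \nu=\frac{\theta}{2JRH},\quad Z=K(R+2),\quad \kappa=\frac{\nu\mu}Z,\quad \beta=\frac1{1+\kappa}.$$

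Both players have actions $0,\dots,J-1$. There is one active state, where they use mixed actions $x$ and $y$. The other states, $\mathrm{bad}_1$, $\mathrm{bad}_2$ and good, are absorbing. Player $i$ pays 1 in $\mathrm{bad}_i$ and 0 elsewhere.

For each gate let $N_j(y)=R^{c_j}\sum_{k\in M_j}y_k$ and

$$n_j(y)=N_j(y)+y_{l_j}+\mu,\qquad d_j(y)=N_j(y)/R+y_{l_j}+\mu,\qquad F_j=n_j/d_j.$$

On the simplex, $n_j$ and $d_j$ are linear forms with coefficients in $[\mu,R+2]$, and $1\le F_j\le R$. Player 1 has the following transition scenarios at the active state. The remaining probability stays at that state.

| Scenario | Probability of $\mathrm{bad}_1$ | Probability of good |
|---|---|---|
| $(j,+)$ | $x_jd_j(y)/Z$ | $Kx_0n_j(y)/Z$ |
| $(j,-)$ | $x_0n_j(y)/Z$ | $Kx_jd_j(y)/Z$ |
| floor | $\kappa\theta/(1-\theta)$ | $0$ |

These bilinear expressions define valid probabilities for pure actions. Player 2 has analogous scenarios, with $x$ and $y$ exchanged, with $\mathrm{bad}_2$, and with the copying gates $\operatorname{clip}(\zeta_j-\zeta_0)$ in place of (4). The common uncertainty set is the convex hull of all scenarios.

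Suppose a scenario reaches $\mathrm{bad}_1$ with probability $p$ and another absorbing state with probability $p'$. The Bellman equation for player 1 at the active state reads $\max\,[p-(\kappa+p+p')V]=0$. Thus

$$V=\max_{\rm scenarios}\frac{p}{\kappa+p+p'}.\tag{5}$$

The floor scenario contributes θ, and the scenarios of player 2 contribute 0. If every $x_j/x_0$ is within a factor Λ of $F_j(y)$, each other scenario contributes at most $\Lambda/K=\theta$. Such an $x$ exists for every $y$. So the best-response value is always θ, and every such $x$ is an exact best response. The same holds for player 2.

Finally, suppose all $y_k\ge\mu$, and put $\zeta_k=\log_R(y_k/y_0)$ and $m=R^{c_j}\max_{k\in M_j}y_k$. Then $n_j$ lies between $\max\{m,y_{l_j}\}$ and Λ times that number. The same is true of $d_j$ and $\max\{m/R,y_{l_j}\}$. The ratio of the two maxima is $R^{g_j(\zeta)}$, so

$$\Lambda^{-1}\le F_j(y)/R^{g_j(\zeta)}\le\Lambda.\tag{6}$$

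*Step 3: decoding.* At a δ-equilibrium, $V\le\theta+\delta=1-\theta$. By (5), every scenario has $p\le(\kappa+p')/\theta$. Dividing by $d_j/Z$ and using $d_j\ge\mu$ gives

$$x_j\le(\nu+Kx_0F_j)/\theta,\qquad x_0F_j\le(\nu+Kx_j)/\theta.$$

Summing the first inequality over $j$ gives $1\le\frac12+\frac12JRHx_0$. Hence $x_0\ge1/(JRH)$ and $\nu\le\theta x_0/2$. The two inequalities now show that $x_j/x_0$ is within a factor $H$ of $F_j(y)$. In particular, all $x_j\ge\mu$. The same reasoning applies to player 2.

Let $\xi_j=\log_R(x_j/x_0)$ and $e=\log_R(\Lambda H)\le e_0/4$. By (6) for both players,

$$|\xi_j-g_j(\zeta)|\le e,\qquad|\zeta_j-\operatorname{clip}(\xi_j)|\le e.$$

So $\operatorname{clip}(\zeta)$ satisfies every gate within $4e\le e_0$ and yields a witness. Decoding only compares fourth powers of the ratios $y_j/y_0$ with powers of $R$.

Conversely, let ζ be the Boolean solution belonging to a witness, and take $x=y$ proportional to $(R^{\zeta_j})_j$. All probabilities are at least $1/(JR)\ge\mu$. By (6), both players are best responding, and this equilibrium decodes to the given witness. □

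### 3.4. One state and payoff uncertainty only

With one state, worst-case costs are Lipschitz in the $\ell_1$ norm, so rare actions cannot carry information. We spread the information out with a code instead.

Write $v^+$ and $v^-$ for the successor and predecessor of a vertex $v$. A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some bits.

**Lemma 3.** *One can construct in polynomial time a graph on a set $\mathcal V\subseteq\{0,1\}^n$ given by a CNF formula, with in-degrees and out-degrees at most one, such that:*

1. *The first bit splits $\mathcal V$ into $\mathcal V_a$ and $\mathcal V_b$, and every edge joins the two parts. A given $v_0\in\mathcal V_a$ has a successor and no predecessor.*
2. *Every other vertex that lacks a successor or a predecessor, called an end, yields a witness. Every witness comes from an end in $\mathcal V_a$ that has a successor.*
3. *For each of the maps $v\mapsto v^\pm$, the cube is partitioned into polynomially many listed subcubes. On the vertices in each subcube, the map is either undefined or equal to $v\mapsto v\oplus d$ for a listed $d$.*

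**Proof.** Take the graph of Section 1.2 for the witness problem. Add a separate edge for each witness, with both endpoints labelled by that witness. Let $\operatorname{tab}(y)\in\{0,1\}^N$ list, in topological order, all wire values of a fan-in-two circuit that computes the neighbors of $y$ and whether they exist.

Use two $N$-bit registers and a binary clock modulo $4N$, whose parity is the first bit. Represent each nonisolated vertex $y$ by $(\operatorname{tab}(y),0)$ at time 0. Replace an edge $y\to y'$ by $4N$ steps, each handling one bit:

- write $\operatorname{tab}(y')$ in the second register, from left to right;
- erase the first register, from right to left;
- copy the second register into the first;
- erase the second register.

Each bit written or erased is determined by at most two other bits present at that time. For the input bits of a table, this holds because $\operatorname{tab}(y)$ contains $y'$ and $\operatorname{tab}(y')$ contains $y$.

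At each time, a configuration is therefore valid exactly when these local relations hold, its blank positions are zero, and the complete table reports the required edge. This gives the CNF formula. A valid configuration at a nonzero time determines its edge, so the new graph subdivides the old one, and all ends occur at time 0. Fixing the clock and at most three further bits determines a step in either direction, which gives the subcubes. □

Append bits forced to zero so that $n=k^k$ with $k\ge k_0$, where $k_0\ge100$ is an absolute constant chosen below. Let $\mathbb F$ be a field of characteristic 2 and size $q\in[k^3,2k^3)$. Put $\eta=k^2/q\le1/k$.

Identify the bit positions with $\mathbb H^k$, where $\mathbb H\subset\mathbb F$ has $k$ elements. A string $v$ extends uniquely to a polynomial $f_v$ on $\mathbb F^k$ of degree less than $k$ in each variable, and $f_{v\oplus d}=f_v+f_d$.

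For real arrays $z(p,\sigma)$ indexed by $\mathbb F^k\times\mathbb F$, define

$$\|z\|=\operatorname*{avg}_p\sum_\sigma|z(p,\sigma)|,\quad \langle z,z'\rangle=\operatorname*{avg}_p\sum_\sigma z(p,\sigma)z'(p,\sigma),\quad \operatorname{pk}(z)=\operatorname*{avg}_p\max_\sigma z(p,\sigma).$$

Let $E(v)$ be the indicator array of the graph of $f_v$. Set $E(v^\pm)=0$ when the neighbor does not exist. We use the following cones.

- $\mathcal K$ consists of the arrays $z$ for which every axis-parallel line ℓ carries a nonnegative measure $\mu_\ell$ on the polynomials on ℓ of degree less than $k$, with $z(p,\sigma)=\mu_\ell\{f:f(p)=\sigma\}$ for all $p\in\ell$. Then $\sum_\sigma z(p,\sigma)=\|z\|$ for every $p$.
- For a subcube $Q$, $\mathcal K[Q]$ consists of the $z\in\mathcal K$ that vanish at $(p,\sigma)$ whenever $p\in\mathbb H^k$ and no member of $Q$ has value σ at $p$.
- $\mathcal K_a$ consists of the $z$ that lie, for every clause defining $\mathcal V_a$, in the sum of the cones $\mathcal K[Q]$ over the literals $Q$ of that clause. $\mathcal K_b$ is defined likewise.

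Since $q^k\le n^4$, these cones are projections of polyhedra of polynomial size. Also $E(v)\in\mathcal K_a$ for $v\in\mathcal V_a$, and likewise for $b$.

**Lemma 4.** *(i) If $z\in\mathcal K[Q]$ and $u\notin Q$, then $\langle z,E(u)\rangle\le\eta\|z\|$. In particular, $\langle E(u),E(v)\rangle\le\eta$ for $u\ne v$.*

*(ii) If $z\in\mathcal K_a$, $\|z\|\le1.01$ and $\operatorname{pk}(z)\ge0.8$, then some $u\in\mathcal V_a$ satisfies $z(p,f_u(p))\ge0.6$ for every $p$. The same holds for $b$.*

In case (ii) we say that $z$ *displays* $u$. The bits of $u$ can be read off by majority.

**Proof.** Suppose a function $h$ on points and axis-parallel lines satisfies

$$h(p)\ge h(\ell)\ge\operatorname*{avg}_{p'\in\ell}h(p')-e\qquad\text{whenever }p\in\ell.\tag{7}$$

Applying (7) in each of the $k$ directions shows that every $h(p)$ and every $h(\ell)$ is at least $\operatorname{avg}_ph(p)-ke$. Note also that distinct polynomials on a line agree on at most a fraction $k/q$ of it.

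For (i), take $h(p)=z(p,f_u(p))$ and $h(\ell)=\mu_\ell(f_u|_\ell)$. Then (7) holds with $e=\|z\|k/q$. Since $u\notin Q$, we have $h(p)=0$ at some bit position, and the claim follows.

For (ii), take $h(p)=\sum_\sigma z(p,\sigma)^2$ and $h(\ell)=\sum_f\mu_\ell(f)^2$. Then (7) holds with $e=\|z\|^2k/q$, and $\operatorname{avg}_ph(p)\ge\operatorname{pk}(z)^2$. Hence every line has a polynomial of weight at least

$$(0.64-1.01^2\eta)/1.01\ge0.6.$$

This exceeds half the total mass, so these polynomials agree wherever two lines meet. They define a function of degree less than $k$ in each variable. It is Boolean on $\mathbb H^k$, so it equals some $f_u$. If $u$ violated a clause, (i) would give $0.6\le\langle z,E(u)\rangle\le1.01\eta$, which is false. □

We next describe equations that can hold only at an end. Put $\tau_1(r)=\operatorname{clip}(10r-8)$, $\tau_2(r)=\operatorname{clip}(10r-9)$ and $\operatorname{rot}(r)=\exp(2\pi\sqrt{-1}\,r)$.

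Write a complex number as $\phi=|\phi|\operatorname{rot}(\vartheta)$ with $\vartheta\in[0,1)$. Let $\lambda_0=\operatorname{clip}(2-2|\phi|)$. For $m=1,\dots,4$, let $\lambda_m$ be $1-\lambda_0$ times the periodic piecewise linear function of ϑ that equals 1 at $m/4$ and 0 at the other multiples of 1/4. Then $\sum_{m=0}^4\lambda_m=1$. Define the continuous functions

$$G_0(\phi)=-\frac{\phi}{\max\{|\phi|,1/2\}},\qquad G_1(\phi)=-\operatorname{rot}\big(\min\{2|\phi|,1\}\,(\vartheta-\tau_2(4\vartheta))\big).$$

For now let $a$ and $b$ be nonnegative vectors on $\mathcal V_a$ and $\mathcal V_b$. For such vectors, $\|\cdot\|$ is the sum and pk is the largest entry. Let $[v]$ be the unit vector of $v$, or zero if $v$ does not exist. With $h_0=\tau_2(a(v_0))$ and $h_1=\tau_2(\min\{\|a\|,\|b\|\})$, consider

$$
\begin{aligned}
&\gamma_0=\lambda_0,\quad \gamma_m=\lambda_m\tau_1(\operatorname{pk}a)\ \ (m=1,4),\quad \gamma_m=\lambda_m\tau_1(\operatorname{pk}b)\ \ (m=2,3),\\
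&\phi=\operatorname{rot}\big(h_1(1-\lambda_0)\big)\big((1-h_0)G_0(\phi)+h_0G_1(\phi)\big),
\end{aligned}\tag{8}
$$

$$
\begin{aligned}
a&=\gamma_0[v_0]+(\gamma_1+\gamma_4)[u]+\gamma_2[v^-]+\gamma_3[v^+],\\
b&=\gamma_1[u^+]+\gamma_4[u^-]+(\gamma_2+\gamma_3)[v].
\end{aligned}\tag{9}
$$

Here $u\in\mathcal V_a$ must satisfy $a(u)=\operatorname{pk}a$ if $\operatorname{pk}a>0.8$. Otherwise its coefficients vanish. The same convention applies to $v$ and $b$.

**Lemma 5.** *In every solution of (8) and (9), either $\operatorname{pk}a>0.8$ and $u$ is an end, or $\operatorname{pk}b>0.8$ and $v$ is an end.*

**Proof.** Suppose not. If $|\phi|\le1/2$, then $a=[v_0]$ and $h_0=1$, so (8) gives $|\phi|=1$, a contradiction. Thus $|\phi|>1/2$.

If $\vartheta>1/4$, then $G_0=G_1$. If $\vartheta\le1/4$, then $\gamma_2=\gamma_3=0$. In that case $a(v_0)>0.9$ forces $u=v_0$ and $a=[v_0]$, so $h_0\in\{0,1\}$. Either way, (8) gives $|\phi|=1$, and hence $\lambda_0=0$.

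Suppose first that $\vartheta\le1/4$ and $h_0=1$. Then $b=\lambda_1[v_0^+]$ and $h_1=\tau_2(4\vartheta)$. So (8) reads $\phi=-\phi$, a contradiction.

In all other cases (8) reads $\phi=-\operatorname{rot}(h_1)\phi$. Hence $h_1=1/2$, that is, $\min\{\|a\|,\|b\|\}=0.95$. We show instead that both masses equal 1.

If λ is supported on $\{4,1\}$, then $a$ is a multiple of $[u]$. So $\operatorname{pk}a=\|a\|>0.9$, and therefore $a=[u]$. Since $h_0=0$, we have $u\ne v_0$. As $u$ is not an end, it has both neighbors, and $\|b\|=1$. The case $\{2,3\}$ is symmetric, because $v_0\notin\mathcal V_b$.

Let λ be supported on $\{1,2\}$. If $\gamma_1,\gamma_2>0$, then $v=u^+$, since otherwise $\gamma_1=a(u)>0.8$ and $\gamma_2=b(v)>0.8$. So, whether or not both coefficients are positive, each of the nonzero vectors $a,b$ is $\gamma_1+\gamma_2$ times a unit vector. Both peaks then exceed 0.9, and $\gamma_1+\gamma_2=\lambda_1+\lambda_2=1$. The case $\{3,4\}$ is the same with $v=u^-$. □

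**Lemma 6.** *There are absolute constants $\rho>0$ and $L\ge1$ for which the following can be constructed in polynomial time: a polytope $X$ in a probability simplex, and a jointly convex function $g:X\times X\to[-L,L]$ that is $L$-Lipschitz in $\ell_1$, with its epigraph given as a projection of a rational polyhedron. With*

$$\operatorname{gap}(\zeta)=g(\zeta,\zeta)-\min_{\zeta'\in X}g(\zeta',\zeta),$$

*every ζ with gap at most ρ decodes to a witness, and every witness is decoded from a point with gap 0.*

**Proof.** *Step 1: the variables.* Modes $m=1,4$ have input side $a$, and modes $m=2,3$ have input side $b$. The neighbor map $N_m$ is the successor for $m=1,3$ and the predecessor for $m=2,4$.

Let $X_m$ consist of the pairs $(z,w)$ with $\|z\|\le1$, with $z$ in the cone of the input side and $w$ in the other cone, such that

$$z=\sum_Qz^Q,\qquad z^Q\in\mathcal K[Q],\qquad w(p,\sigma)={\sum_Q}'\,z^Q\big(p,\sigma+f_{d_Q}(p)\big).$$

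Here $Q$ runs over the partition for $N_m$ in Lemma 3, and the primed sum omits the subcubes where $N_m$ is undefined. Then $\|w\|\le\|z\|$. For $u$ on the input side and $\gamma\in[0,1]$, the pair $\gamma(E(u),E(N_mu))$ lies in $X_m$. Moreover, on $X_m$,

$$\|z-\gamma E(u)\|\le e\ \Longrightarrow\ \|w-\gamma E(N_mu)\|\le3e+2\eta.\tag{10}$$

Indeed, the pieces with $u\notin Q$ have total mass at most $e$ off the graph of $f_u$, and at most η on it by Lemma 4(i). So the remaining piece is within $2e+\eta$ of $\gamma E(u)$.

A point of $X$ consists of pairs $(z_m,w_m)\in X_m$ and scalars $\phi\in[-1,1]^2$, $\gamma_0,\dots,\gamma_4\in[0,1]$ and $p_a,p_b\in[0,5]$. It determines the arrays

$$a=\gamma_0E(v_0)+z_1+z_4+w_2+w_3\in\mathcal K_a,\qquad b=w_1+w_4+z_2+z_3\in\mathcal K_b.$$

Let $\xi=(\phi,\gamma_0,\dots,\gamma_4)$. Let Φ be the right side of (8), with $p_a,p_b$ replacing the peaks and $\langle a,E(v_0)\rangle$ replacing $a(v_0)$. Thus Φ is a fixed continuous function of seven bounded quantities, each linear on $X$.

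For a mode with input array $c\in\{a,b\}$, let $\Theta_m=10(c-\frac12)_+$, taken entrywise, and put

$$D_m(z)=\|(z-\Theta_m)_+\|+\big|\,\|z\|-\gamma_m\big|.$$

The *residuals* of a point are the numbers $|\xi_j-\Phi_j|$, $|p_a-\operatorname{pk}a|$, $|p_b-\operatorname{pk}b|$ and $D_m(z_m)-\min_{X_m}D_m$.

*Step 2: small residuals reveal an end.* We claim that there are absolute ρ and $k_0$ such that, if $k\ge k_0$ and all residuals are at most $4\rho$, then $a$ or $b$ displays an end.

Otherwise take a sequence of counterexamples with $k\to\infty$ and residuals tending to 0. Pass to a subsequence on which all the scalars converge.

If $\|z_m\|>\gamma_m$, scaling $(z_m,w_m)$ down lowers $D_m$ by at least $\|z_m\|-\gamma_m$. Hence $\|z_m\|\le\gamma_m+o(1)$, and so $\|a\|,\|b\|\le1+o(1)$.

If $\lim p_a\le0.8$, then $\gamma_m,z_m,w_m\to0$ for $m=1,4$, and we let $u\in\mathcal V_a$ be arbitrary. If $\lim p_a>0.8$, then $a$ eventually displays a vertex $u$. This vertex is not an end, and $\langle a,E(u)\rangle=\operatorname{pk}a$. For $m=1,4$, the array $\Theta_m$ is then at least 1 on the graph of $f_u$ and zero off it. So $D_m(\gamma_mE(u))=0$, which gives

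$$\|z_m-\gamma_mE(u)\|\le2D_m(z_m)\to0.$$

By (10), also $\|w_m-\gamma_mE(N_mu)\|\to0$. The same argument applies to $b$ and gives a vertex $v$. Thus (9) holds up to $o(1)$, with $E(\cdot)$ in place of $[\cdot]$.

Pass to a further subsequence on which the pattern of existence and coincidence among $v_0,u,v,u^\pm,v^\pm$ is constant. Distinct codewords agree on a fraction at most $\eta\to0$ of the points. So the masses, peaks and inner products with these codewords converge to the corresponding quantities for the vectors (9) with the limiting coefficients. By continuity, these vectors solve (8) and (9) in any graph of the subsequence. This contradicts Lemma 5 and proves the claim.

The decoder returns the witness of the displayed end, trying $a$ first.

*Step 3: the function $g$.* Differences of convex piecewise linear functions with rational coefficients are dense among continuous functions on a box. So we may fix such convex functions $\alpha_j,\alpha'_j$ of the seven quantities, independent of the instance, with $|\Phi_j-\alpha_j+\alpha'_j|\le\rho$.

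Let $\xi',p'_c,z'_m$ be the coordinates of $\zeta'$, and evaluate everything else at ζ. Define

$$
\begin{aligned}
g(\zeta',\zeta)={}&\sum_j\max\{\alpha_j+\alpha_j',\ \xi'_j+2\alpha'_j-2\rho,\ 2\alpha_j-\xi'_j-2\rho\}\\
&+\sum_{c=a,b}\max\{p'_c,\ 2\operatorname{pk}c-p'_c\}+\sum_{m=1}^4\Big(\|\max\{z'_m,\Theta_m\}\|+\big|\,\|z'_m\|-\gamma_m\big|\Big).
\end{aligned}
$$

This function is jointly convex and has a linear programming description of polynomial size. It is bounded and Lipschitz with absolute constants, for the sum of the array norms and the absolute values of the scalars.

Up to terms independent of $\zeta'$, its summands are

$$\big(|\xi'_j-\alpha_j+\alpha'_j|-2\rho\big)_+,\qquad|p'_c-\operatorname{pk}c|,\qquad D_m(z'_m).$$

They involve separate factors of $X$, and the first two kinds have minimum 0. So a gap at most ρ makes every residual at most $4\rho$, and Step 2 gives a witness. Also, zero residuals give gap 0.

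Now let $u\in\mathcal V_a$ be an end with a successor. Choose $|\phi|=1$ with $\lambda_1=0.95$ and $\lambda_4=0.05$, and set $\gamma=\lambda$. Put $(z_m,w_m)=\gamma_m(E(u),E(N_mu))$ for $m=1,4$, set the other pairs to zero, and take $p_a=1$, $p_b=0.95$. Then $a=E(u)$, $b=0.95E(u^+)$, $h_0=0$ and $h_1=1/2$. All residuals vanish, and the point decodes to the witness of $u$.

Finally, shift φ to be nonnegative, divide the array coordinates by $q^k$, scale by an absolute constant and add a slack coordinate. This places $X$ in a simplex and changes distances only by absolute factors. □

**Lemma 7.** *There is an absolute $\delta_0>0$ for which one can construct in polynomial time a two-person, one-state game in payoff-only form that encodes the witnesses with tolerance $\delta_0$.*

**Proof.** Give the two players the cost functions

$$f_1(x,y)=\min_{\zeta',\zeta\in X}\big[g(\zeta',\zeta)+L\|x-\zeta'\|_1+L\|y-\zeta\|_1\big],\qquad f_2(x,y)=\|x-y\|_1.$$

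Both are convex and $L$-Lipschitz on the whole space, and $f_1=g$ on $X\times X$.

Let $(x,y)\in\Delta\times\Delta$ be an $e$-equilibrium for these costs. Then $\|x-y\|_1\le e$. Replacing $x$ by a minimizing $\zeta'$ saves player 1 at least $L\|x-\zeta'\|_1$, so $x$ is within $e$ of $X$. Let ζ be a nearest point of $X$, found by linear programming. For every $\zeta'\in X$,

$$g(\zeta,\zeta)\le f_1(x,y)+3Le\le f_1(\zeta',y)+(3L+1)e\le g(\zeta',\zeta)+(5L+1)e.$$

So $\operatorname{gap}(\zeta)\le(5L+1)e$. Conversely, if $\operatorname{gap}(\zeta)=0$, then $(\zeta,\zeta)$ is an equilibrium, because $f_1(x,\zeta)\ge\min_{\zeta'}g(\zeta',\zeta)$ for every $x$.

It remains to realize $f_i$ as a worst-case cost. Let $\mathcal C_i$ be the polytope of pairs $(c,c')$ with entries in $[-8L,8L]$ and $c^Tx+c'^Ty\le f_i(x,y)$ on $\Delta\times\Delta$. There $|f_i|\le5L$. Taking a subgradient and absorbing the constant term into $c$ gives

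$$f_i(x,y)=\max_{(c,c')\in\mathcal C_i}\sum_{j,l}x_jy_l(c_j+c'_l).$$

By duality, $\mathcal C_i$ is the projection of a polyhedron of polynomial size. Above each vertex of $\mathcal C_i$ lies a face, which contains a point of polynomial binary length. So we may bound all lifted coordinates by $2^{\rm poly}$ without changing the projection.

To remove the projection, give player $i$ one extra action for each coordinate of the lifted polytope, padding so that the action counts agree. An extra action behaves like action 1, except that its user pays a surcharge in $[0,1]$. This surcharge is an increasing affine function of the corresponding coordinate. The lifted point can now be read affinely from the cost matrix, so the set of cost matrices has an explicit inequality description. Take the product of the two players' sets.

Moving the mass of extra actions to action 1 does not raise their user's cost and does not change the opponent's cost. Hence it does not increase either regret, and the earlier exact equilibria remain equilibria.

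Rescale the costs from $[-16L,16L+1]$ to $[0,1]$. With one state, the normalized value equals the one-period cost for any β. So $\delta_0=\rho/((5L+1)(32L+1))$ works. □

### 3.5. The main result

**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let Γ be a game as in Section 2 with rational data, and let ε>0 be rational. In either case below, one can construct in polynomial time a two-person game Γ′ with costs in $[0,1]$ and a map $D$ from its strategies to those of Γ, polynomial-time on rational inputs, such that:*

1. *if a feasible point of $P(\Gamma')$ has objective value at most δ and strategy part $x'$, then $D(x')$ is an ε-equilibrium of Γ;*
2. *every equilibrium $x$ of Γ satisfies $\|x-D(x')\|_\infty\le\varepsilon$ for the strategy part $x'$ of some global minimizer of $P(\Gamma')$, whose value is 0.*

*The cases are:*

*(a) δ is any given rational in $(0,1)$, and Γ′ has four states, known costs and uncertain transitions;*

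*(b) $\delta=\delta_0$, and Γ′ has one state and is in payoff-only form.*

**Proof.** Apply Lemma 2 or Lemma 7 to the witnesses of Lemma 1. Let $D$ be the decoder followed by the map of Lemma 1, with a fixed output when decoding fails. By Theorem 1, feasible points of value at most δ have δ-equilibria as their strategy parts. Also by Theorem 1, equilibria extend to global minimizers of value 0. □

**Corollary 1.** *For every fixed rational $\delta\in(0,1)$, computing a δ-equilibrium of a game of type (a) is PPAD-complete. Computing a $\delta_0$-equilibrium of a game of type (b) is PPAD-complete.*

**Proof.** Membership follows from Lemma 1. For hardness, apply Theorem 2 to bimatrix games with ε given in binary [6]. □

Thus the quasi-polynomial scheme of [21] does not extend to the model of [18], unless all of PPAD is solvable in quasi-polynomial time.

Case (b) cannot reach tolerance 1/2 unless PPAD is solvable in polynomial time, because the argument of [8] carries over. Let $f_1,f_2$ be the worst-case costs of a one-state game. Take any $x^0$, a best response $y$ to it, a best response $x^1$ to $y$, and $x=(x^0+x^1)/2$. Player 1 has regret at most 1/2 by convexity. So does player 2, since $f_2(x,y)\le\frac12f_2(x^0,y)+\frac12$, while $f_2(x,y')\ge\frac12f_2(x^0,y)$ for every $y'$. We leave the best value of δ₀ open.

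## 4. A security application

In the traveling inspector model [14,18], the state is the site inspected last. The inspector chooses the next site, and the opponent chooses a pattern of violations. The formulation in [18] assumes that every trip succeeds. Theorem 1 also covers trips that fail with poorly known probabilities, possibly driven by the same unknown conditions as the costs. The objective value at any feasible point then bounds what either side can gain by deviating, from any starting site.

Even with reliable travel, a small constant bound can be hard to reach. Regard the actions in a game of type (b) as sites and violation patterns, and use its cost polytope at every site. Then $V^i_s\ge(1-\beta)f_i(x_s)$, while $W^i_s$ is at most β plus $1-\beta$ times the one-period best-response cost. So the play at any site in a δ-equilibrium has one-period regret at most $(\delta+\beta)/(1-\beta)$. By Corollary 1, finding a δ-equilibrium of such inspection games is PPAD-hard whenever $\delta,\beta\le\delta_0/4$.
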